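# Optimal Maximum Inner Product Search for Every Hereditary Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Inner Product Search (MIPS) asks which of $n$ atoms has the largest inner product with a query. Without preprocessing, bandit algorithms reach accuracy $\epsilon$ by reading about $n/\epsilon^2$ entries, whatever the dimension. This is optimal for arbitrary data, but it ignores all relations between the atoms. We determine the optimal number of entries, up to polylogarithmic factors, for every hereditary data model. Such a model is any set of matrices over a fixed finite alphabet that is closed under deleting, reordering and repeating atoms and coordinates. When each atom may carry a known offset, and the model does not force all atoms to coincide, the answer is $U+n/\epsilon+1/\epsilon^2$. Here $U$ is the number of entries on which a leave-one-out predictor must abstain in order to stay within a given budget of mistakes. Corrupting a fraction $\eta$ of each atom adds $\eta n/\epsilon^2$. Our algorithm remains correct when the model is wrong. As applications, latent-variable models reduce the cost per atom from $1/\epsilon^2$ to $1/\epsilon$, and excluding any one binary pattern gives a polynomial saving. Binary atoms that overlap pairwise in at most one coordinate generate a model of cost $\tilde\Theta(n^{3/4}\epsilon^{-3/2}+n/\epsilon+1/\epsilon^2)$.

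## 1 Introduction

In Maximum Inner Product Search we are given a query $\mathbf q\in\mathbb R^d$ and atoms $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$, and we seek

$$i^*=\arg\max_{i\in[n]}\mu_i,\qquad \mu_i=\mathbf v_i^T\mathbf q/d .$$

Tiwari et al. [1] showed that this can be done without preprocessing at a cost independent of $d$. Their algorithm, BanditMIPS, treats each atom as a bandit arm. It reads $\tilde O(\sum_{i\ne i^*}\Delta_i^{-2})$ entries, where $\Delta_i=\mu_{i^*}-\mu_i$.

The reduction to bandits discards information. The atoms are the rows of one matrix, so an entry of one atom can say something about the others. Indeed, both recommendation datasets in [1] come from low-rank factorizations. This raises the question that we study: given what is known about the data, how many entries does MIPS require?

We answer it for all hereditary data models at once. Hide one entry of an $a\times b$ matrix from the model, and ask a predictor to guess it from the others or to abstain. Let $U(n,\epsilon)$ be the number of abstentions needed to make at most $(\epsilon b)^2$ mistakes per row on average, over all shapes with $a\le n$. Theorem 1 states that MIPS with offsets, at accuracy $\epsilon$ and with a fraction $\eta$ of each atom corrupted, has sample complexity

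$$\tilde\Theta\Big(U(n,\epsilon)+\frac n\epsilon+\frac{1+\eta n}{\epsilon^2}\Big).$$

Thus an optimum over all adaptive algorithms and all queries is given by a linear program in which neither adaptivity nor the query appears.

Each direction has an obstacle. A leave-one-out predictor sees every other entry, whereas an algorithm must work from its own earlier guesses. We show how to keep the errors in these guesses from compounding. Conversely, an algorithm may tailor its reads to the query, so it need not learn the matrix. We show that its behavior on a Gaussian query nevertheless yields a leave-one-out predictor.

### 1.1 Related work

**MIPS algorithms:** BoundedME [2] and BanditMIPS [1] build on elimination algorithms for best-arm identification [3]. The rate $n/\epsilon^2$ is optimal for unrelated arms [4]. Anand, van den Brand and McCarty [5] use bounded VC dimension to speed up exact matrix-vector products, after reading the whole matrix.

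**Correlated arms:** Baharav and Tse [6] exploit samples shared between arms. Saad, Blanchard and Verzelen [7] obtain bounds in terms of the variances of differences between arms. They match these for a particular covariance structure and leave general lower bounds open. Recent work on model evaluation uses matrix completion to build control variates [8, 9]. Our estimator combines this idea with multilevel Monte Carlo [10]. We know of no earlier matching bounds for general classes of matrices.

**Prediction with abstention:** Without abstention, our leave-one-out problem is the one-inclusion problem of Haussler, Littlestone and Warmuth [11]. Without mistakes, it is closely related to the star number [12]. Querying a label whenever a predictor abstains is a known approach to active learning [13, 14]. The bounds in [14] lose a factor of the VC dimension, which is polynomially large when the hypotheses are whole matrices. Our proofs also use the chain-rule argument behind the pinning lemma [15] and the mutual-information bound on selection bias [16].

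## 2 Preliminaries and Notation

Fix a finite alphabet $\mathcal A\subset[0,1]$ with at least two symbols, such as a rating scale. Let $\zeta$ be the least distance between two symbols. The atoms are the rows of a matrix $V$ over $\mathcal A$, and $\mathbf q\in[-1,1]^d$. For lists $R,J$ of indices, possibly with repetitions, $V[R,J]$ is the corresponding submatrix.

Atom $i$ has a known real *offset* $\beta_i$, such as an item bias, and its *score* is $\mu_i+\beta_i$. This is ordinary MIPS with one extra, unrestricted coordinate. The problem *$\epsilon$-MIPS* asks for an atom whose score is within $\epsilon$ of the maximum. A *probe* reads one entry of $V$ or $\mathbf q$, and repeated reads count once.

A *data model* is a set $\mathcal C$ of matrices over $\mathcal A$ that is closed under deleting, reordering and repeating rows and columns. For example, any family of functions $f$ defines a model, consisting of all matrices $v_{ij}=f(x_i,y_j)$. We assume throughout that some member of $\mathcal C$ has two different rows. A matrix is *$\eta$-close* to $\mathcal C$ if it differs from some member in at most a fraction $\eta$ of each row.

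**Definition 1.** Consider algorithms that solve $\epsilon$-MIPS with probability at least $2/3$ on every input, inside or outside the model. The sample complexity $Q(n,\epsilon,\eta)$ is the best bound on the expected number of probes that such an algorithm achieves over all inputs with at most $n$ atoms, any $d$, and $V$ $\eta$-close to $\mathcal C$.

**Definition 2.** A *rule* is a randomized map that receives a matrix with one entry hidden and returns a symbol or $\perp$ (abstention). Apply it to each entry of a matrix in turn. Then $U(n,\epsilon)$ is the least $D$ such that some rule, on every $a\times b$ member of $\mathcal C$ with $a\le n$, makes in expectation at most $D$ abstentions and at most $a(\epsilon b)^2$ mistakes.

Widths $b\ge\epsilon^{-2}$ need no abstentions. Hence $U$ is the value of a finite linear program, and $U\le n/\epsilon^2$. We write

$$\Phi(n,\epsilon,\eta)=U(n,\epsilon)+\frac n\epsilon+\frac{1+\eta n}{\epsilon^2}.$$

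The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$, and of $\log(1/\delta)$ when a failure probability $\delta$ is present. Unless stated otherwise, constants depend on $\mathcal A$ but not on $\mathcal C$.

## 3 Algorithm

Suppose that we have guessed an atom on $b$ sampled coordinates, with $e$ mistakes. Discard a random half of these coordinates, and use the guesses to correct the average over the other half. This adds an error of about $\sqrt e/b$. So we can afford $e\approx(\epsilon b)^2$, which is the budget in Definition 2. Algorithm 1 repeats this step until about $1/\epsilon$ coordinates remain, and it audits the guesses along the way.

Let $\Lambda=C\ln(n/(\epsilon\delta))$ for a large absolute constant $C$. Let $M_0=2^G$ be the least power of two that is at least $8\Lambda/\epsilon^2$. Set

$$M_\ell=M_0/2^\ell,\qquad \rho=\frac{\epsilon}{4G\sqrt\Lambda},\qquad p_\ell=\rho^2M_\ell\le1,$$

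and let $L\le G$ be the least index with $M_L\le1/\rho$.

**Algorithm 1.** *Input:* $V,\mathbf q,\epsilon,\delta$. *Output:* estimates $\hat\mu_1,\dots,\hat\mu_n$.

Start with $\mathcal S=[n]$, and perform the following round $\lceil\log_2(n/\delta)\rceil$ times.

1. Draw a list $J_0$ of $M_0$ independent uniform coordinates.
2. For $\ell=0,\dots,L-1$:
   - *Complete.* Compute a guess $W^\ell$ of $V[\mathcal S,J_\ell]$ with entries in $\mathcal A$.
   - *Audit.* Probe each atom of $\mathcal S$ at $\lceil12\Lambda/p_\ell\rceil$ random positions of $J_\ell$. The atom fails if $W^\ell$ is wrong on more than a fraction $p_\ell/2$ of them.
   - *Halve.* Pair up consecutive positions of $J_\ell$. Form $J_{\ell+1}$ by keeping a random member of each pair.
3. Remove from $\mathcal S$ every atom $i$ that failed no audit in this round. Read it on $J_L$ and set
$$\hat\mu_i=\operatorname*{avg}_{j\in J_L}q_jv_{ij}+\sum_{\ell<L}\Big(\operatorname*{avg}_{j\in J_\ell}q_jW^\ell_{ij}-\operatorname*{avg}_{j\in J_{\ell+1}}q_jW^\ell_{ij}\Big).$$

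Finally, estimate any atoms left in $\mathcal S$ by averaging over $M_0$ fresh coordinates.

### 3.1 The completion step

Correctness does not depend on how $W^\ell$ is chosen, but the cost does. The optimal procedure builds a two-dimensional array of guesses $W_{s,t}$ of the same matrix. Each entry of $W_{s,t}$ is predicted from sampled entries of $W_{s-1,t}$ and $W_{s,t-1}$, and it is probed only if the predictor abstains. Larger indices use more sampled rows and columns, and so abstain less often. Smaller indices abstain more often, but few of their entries are ever needed. Appendix A.2 gives the construction.

## 4 Theoretical Analysis

**Analysis of the problem:** Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *For every data model, $n\ge2$, $0<\epsilon\le\zeta/20$ and $\eta\in[0,1]$,*

$$Q(n,\epsilon,\eta)=\tilde\Theta\big(\Phi(n,\epsilon,\eta)\big).$$

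It rests on the next three theorems, which hold for all $\epsilon\le1/2$.

**Theorem 2 (completion).** *Let $k\le n$ and $M\le\epsilon^{-2}$. There is a randomized procedure with the following guarantee on every $k\times M$ matrix $V$ that differs from a member of $\mathcal C$ in at most $\eta kM$ entries. In expectation, it makes $\tilde O(U(n,\epsilon)+k+(1+\eta k)/\epsilon^2)$ probes, and its output differs from $V$ in $\tilde O(k\epsilon^2M^2)$ entries.*

**Theorem 3 (estimation).** *On every input, Algorithm 1 makes $\tilde O(n/\epsilon^2)$ probes and satisfies $\max_i|\hat\mu_i-\mu_i|\le\epsilon$ with probability at least $1-\delta$. With the completion step of Theorem 2, if $V$ is $\eta$-close to $\mathcal C$, it makes $\tilde O(\Phi(n,\epsilon,\eta))$ probes with probability at least $1-\delta$. Its probes to $V$ do not depend on $\mathbf q$.*

**Theorem 4 (converse).** *Suppose that an algorithm solves $\epsilon$-MIPS with probability $2/3$ whenever $V\in\mathcal C$ has at most $n$ rows. Suppose that on these inputs it makes at most $T$ expected probes to $V$, with $\mathbf q$ given for free. Then $U(n,\epsilon)=\tilde O(T+n+\epsilon^{-2})$.*

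**Discussion of the gaps:** Theorem 3 also applies to the exact problem of [1], which has no offsets.

**Corollary 1.** *Let $V$ be $\eta$-close to $\mathcal C$, with gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_n$. With probability at least $1-\delta$, the best atom can be found with $\tilde O(\max_{k\ge2}\Phi(k,\Delta_k,\eta))$ probes, without knowledge of the gaps. The hidden factors are polylogarithmic in $n/(\delta\Delta_2)$.*

Up to logarithms, the dimension-free bound for BanditMIPS is $\max_k k/\Delta_k^2$. This is the case $\eta=1$.

**Discussion of batches and non-uniform sampling:** Tiwari et al. propose sharing samples between queries, and weighting coordinates according to the query. By Theorem 3 with $\delta/m$ in place of $\delta$, one set of probes to $V$ serves any $m$ fixed queries. So in every model, estimating *all* inner products for polynomially many queries reads no more of $V$, up to logarithms, than one worst-case search costs. In particular, query-dependent sampling cannot improve the worst case by more than logarithmic factors.

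**Discussion of wrong models:** Suppose that an algorithm uses $T$ probes but is correct only on $\mathcal C$. Theorem 4 and the bound $T=\Omega(\epsilon^{-2})$ from Appendix A.5 give $Q(n,\epsilon,0)=\tilde O(T+n/\epsilon)$. Up to logarithms, correctness on all inputs therefore costs at most an additive $n/\epsilon$.

## 5 Examples

We now evaluate the characterization for three kinds of model, with $\eta=0$.

**Theorem 5.**

*(a) Suppose that for some $r\ge1$ and all $a,b$, the model has at most $(2ab)^{r(a+b)}$ members of shape $a\times b$. Then $Q=\tilde O(r/\epsilon^2+n\sqrt r/\epsilon)$.*

*(b) If $\mathcal A=\{0,1\}$ and $\mathcal C$ omits some matrix with $r\ge2$ columns, then $Q=\tilde O(n^{1-1/r}/\epsilon^2+n/\epsilon)$, with constants depending on $r$.*

*(c) Let $\mathcal C$ be the smallest model containing all binary matrices in which any two rows share at most one $1$. Then*

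$$Q=\tilde\Theta\Big(\frac{n^{3/4}}{\epsilon^{3/2}}+\frac n\epsilon+\frac1{\epsilon^2}\Big).$$

**Latent variables:** By Warren's bound on sign patterns [17], part (a) covers entries determined by the signs of boundedly many bounded-degree polynomials in latent vectors of dimension $O(r)$. Rounded low-rank matrices are one example. Corollary 1 then solves exact MIPS with $\tilde O(r/\Delta_2^2+\sqrt r\sum_{i\ge2}1/\Delta_i)$ probes, in place of $\tilde O(\sum_{i\ge2}1/\Delta_i^2)$.

**A dichotomy:** The model of all binary matrices costs $\tilde\Theta(n/\epsilon^2)$. By part (b), every other binary model saves a power of $\min(n,1/\epsilon)$.

**Intermediate exponents:** At $n=\epsilon^{-4/3}$, part (c) gives the exact order $\epsilon^{-5/2}$, against $\epsilon^{-10/3}$ for the bandit bound.

## 6 Conclusions and Limitations

For every hereditary model, leave-one-out prediction with abstention determines the sample complexity of MIPS without preprocessing. The result has three limitations.

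- We count entries read. The completion step depends on the model, may take exponential time, and carries large powers of logarithms. An efficient heuristic can replace it without affecting correctness, but the cost guarantee is then lost.
- The alphabet of the atoms is fixed and finite, although the query is real.
- The lower bound in terms of $U$ uses offsets. All upper bounds hold without offsets, but we do not claim that they are then tight for every model.

## Appendix A: Proofs of Theorems

### A.1 Tools

Entropy $\mathrm H$ and mutual information $\mathrm I$ are measured in nats.

**Minimax.** Suppose there are finitely many inputs, finitely many deterministic procedures, and two nonnegative costs. If for each prior on inputs some procedure has expected costs at most $c_1$ and $c_2$, then one randomized procedure has expected costs at most $2c_1$ and $2c_2$ on every input. This is von Neumann's theorem applied to $\text{cost}_1/c_1+\text{cost}_2/c_2$.

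**Lemma 1.** *For $K\ge1$, $U(n,\epsilon/K)\le5K^2(U(n,\epsilon)+n)$.*

*Proof.* Let $g=\lceil4K^2\rceil$. If $b\le g$, abstain everywhere. Otherwise split the columns into $g$ groups of size at most $2b/g$, and apply the rule for $\epsilon$ within each group. This makes at most $gU(n,\epsilon)$ abstentions and at most $ga(2\epsilon b/g)^2\le a(\epsilon b/K)^2$ mistakes. ∎

Call a random symbol $Y$ *$(\alpha,\gamma)$-predictable from $X$* if some possibly randomized $\phi(X)$ has $\Pr(\phi=\perp)\le\alpha$ and $\Pr(\phi\notin\{Y,\perp\})\le\gamma$. The next lemma removes side information from a predictor. It will be essential that the coefficient of $\nu$ is close to $1$.

**Lemma 2.** *Let $Y$ be $(\alpha,\gamma)$-predictable from $(X,Z)$. Let $\tilde Y$ be a random symbol with $\Pr(\tilde Y\ne Y)\le\nu$ and $\mathrm I(\tilde Y;Z\mid X)\le\iota$. For $0<\kappa\le1/2$, $Y$ is*

$$\big(\alpha/\kappa,\ (1+13\kappa)\nu+9\gamma+9\iota/\kappa\big)\text{-predictable}$$

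*by a deterministic function of $X$ alone.*

*Proof.* Let $\phi$ be the given predictor. Abstain if $u=\Pr(\phi=\perp\mid X)$ exceeds $\kappa$, which has probability at most $\alpha/\kappa$. Otherwise output the symbol $y$ that maximizes $\Pr(\phi=y\mid X)$.

The claimed error bound is linear in $\nu,\gamma,\iota$. So we may condition on a value of $X$ with $u\le\kappa$, and let these letters denote the exact conditional quantities. Let $P$ be the joint law of $(\phi,\tilde Y)$ and $P'$ the product of its marginals. Squared Hellinger distance is at most relative entropy, so by data processing every event $E$ satisfies

$$\big|\sqrt{P(E)}-\sqrt{P'(E)}\big|\le\sqrt\iota. \tag{1}$$

Put $w=P'(\phi\notin\{\tilde Y,\perp\})$ and $\nu_1=\Pr(\tilde Y\ne Y,\ \phi\ne\perp)$. By (1),

$$w\le(1+\kappa)(\gamma+\nu_1)+(1+1/\kappa)\iota .$$

By the choice of $y$, we have $\Pr(\phi\notin\{y,\perp\})\le w$. Therefore

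$$(1-u)\Pr(\tilde Y\ne y)=P'(\phi\ne\perp,\ \tilde Y\ne y)\le2w .$$

Thus $P'(\phi=\perp,\ \tilde Y\ne y)\le4\kappa w$, and (1) gives $P(\phi=\perp,\ \tilde Y\ne y)\le8\kappa w+2\iota$. Splitting according to whether $\phi$ abstains,

$$\Pr(Y\ne y)\le(w+\gamma)+(8\kappa w+2\iota+\nu-\nu_1).$$

Substitute the bound on $w$, and use $(1+8\kappa)(1+\kappa)\le1+13\kappa\le7.5$. ∎

### A.2 Proof of Theorem 2

Write $U=U(n,\epsilon)$ and $\lambda=\ln(e|\mathcal A|/\epsilon^2)$. The *correction* to a guessed symbol is a blank if the guess is right, and the true symbol otherwise. If the guess is wrong with probability $p$, the correction has entropy at most $p\ln(e|\mathcal A|/p)$. This is at most $\lambda\nu$ whenever $\nu\ge\max(p,\epsilon^2)$.

Let $V^0$ be a random $k\times M$ member of $\mathcal C$. The *error rate* of a jointly distributed matrix is the expected fraction of entries in which it differs from $V^0$.

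**Lemma 3.** *Let $1\le a\le n$, $b\ge1$ and $0<\kappa\le1/2$. Let $B$ have error rate at most $\epsilon^2b$, and let $A$ have error rate at most $\nu$, where $\nu\ge\epsilon^2b$. Draw a row $r$, a column $c$, a list $R$ of $O(a\lambda/\kappa^2)$ rows and a list $J$ of $2b-1$ columns. All these indices are uniform, mutually independent, and independent of $(V^0,A,B)$. Then $V^0_{rc}$ is*

$$\Big(\frac{2U}{\kappa ab},\ (1+14\kappa)\nu+801\lambda\epsilon^2b\Big)\text{-predictable}$$

*by a deterministic function of $A[R,c]$, $B[R,J]$ and $B[r,J]$.*

*Proof.* **Step 1: predicting from $B$ alone.** Sample $2a$ rows and $2b$ columns. Let $V'$ and $B'$ be the resulting submatrices of $V^0$ and $B$, and let $Z$ be the array of corrections to $B'$. Let $X_{uv}$ consist of the entries of $B'$ that precede $(u,v)$ in row-major order. By the chain rule,

$$\sum_{u,v}\mathrm I(B'_{uv};Z\mid X_{uv})\le\mathrm H(Z)\le4ab\cdot\lambda\epsilon^2b .$$

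Fix a position with $u>a$ and $v>b$ whose term is at most $4\lambda\epsilon^2b$.

The pair $(X_{uv},Z)$ determines $V'$ on rows $1,\dots,a-1,u$ and columns $1,\dots,b-1,v$, apart from the entry $(u,v)$. This $a\times b$ matrix lies in $\mathcal C$. Shuffle its rows and columns, and apply the rule of Definition 2. By exchangeability, the hidden position is uniform and independent of the shuffled matrix. Hence $V'_{uv}$ is $(U/(ab),\epsilon^2b)$-predictable from $(X_{uv},Z)$.

Apply Lemma 2 with $\tilde Y=B'_{uv}$ and parameter $1/2$. Rename the $u$th row $r$ and the $v$th column $c$, and call the remaining lists $R_0$ and $J$. Since $7.5+9+72\lambda\le89\lambda$, we obtain that

$$V^0_{rc}\ \text{ is }\ \big(2U/(ab),\ 89\lambda\epsilon^2b\big)\text{-predictable from }B[R_0,J],\ B[r,J],\ B[R_0,c]. \tag{2}$$

**Step 2: replacing column $c$ of $B$ by column $c$ of $A$.** Draw $m=\lceil36a\lambda/\kappa^2\rceil$ fresh rows $r_1,\dots,r_m$. Now let $Z=B[R_0,c]$ and

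$$X_w=\big(A[R_0,c],\ B[(R_0,r_1,\dots,r_m),J],\ A_{r_1c},\dots,A_{r_{w-1}c}\big).$$

The matrices $A$ and $B$ disagree at rate at most $2\nu$. The chain rule gives

$$\sum_{w\le m}\mathrm I(A_{r_wc};Z\mid X_w)\le\mathrm H(Z\mid A[R_0,c])\le4a\lambda\nu .$$

Fix $w$ whose term is at most $\kappa^2\nu/9$. The pair $(X_w,Z)$ contains the inputs of (2) for $r=r_w$. Lemma 2 with $\tilde Y=A_{r_wc}$ now gives the claim, where $R$ consists of $R_0$ and the rows $r_{w'}$ with $w'\ne w$. ∎

**Construction.** By minimax, we may assume that $V$ has a known prior. For each possible $V$, fix a member $V^0\in\mathcal C$ that differs from it in at most $\eta kM$ entries. Set

$$s^*=\lfloor\log_2k\rfloor+1,\qquad\kappa=\frac1{14s^*},\qquad K=\lceil2200\lambda s^*\rceil,\qquad b_t=K^{t-1}\max\big(1,\lceil\eta/\epsilon^2\rceil\big).$$

If $M\le b_1$, read everything. Otherwise let $t^*$ be the largest $t$ with $b_t\le M$.

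Define $W_{0,t}=W_{s,0}=V$. For $1\le s\le s^*$ and $1\le t\le t^*$, apply Lemma 3 with

$$a=2^{s-1},\qquad b=b_t,\qquad A=W_{s-1,t},\qquad B=W_{s,t-1},$$

and with fresh lists $R_{s,t}$ and $J_{s,t}$. Entry $(r,c)$ of $W_{s,t}$ is the resulting prediction, or $V_{rc}$ if the predictor abstains. Each predictor depends only on the joint law of $(V^0,A,B)$, so it is known in advance. The output is $W_{s^*,t^*}$.

**Errors.** We show by induction on $t\ge1$ that every $W_{s,t}$ has error rate at most $K\epsilon^2b_t$. Every $W_{s,t-1}$ has error rate at most $\epsilon^2b_t$, as Lemma 3 requires. For $t=1$ this holds because $\eta\le\epsilon^2b_1$, and otherwise it is the inductive hypothesis. The entries copied from $V$ add at most $\eta\le\epsilon^2b_t$ to the error rate. So $W_{s,t}$ has error rate at most $\nu_s$, where

$$\nu_0=\epsilon^2b_t,\qquad\nu_s=(1+1/s^*)\,\nu_{s-1}+802\lambda\epsilon^2b_t .$$

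This gives $\nu_s\le803e\lambda s^*\epsilon^2b_t\le K\epsilon^2b_t$, which completes the induction. The output therefore differs from $V$ in at most $(K+1)k\epsilon^2M^2$ entries in expectation.

**Probes.** Compute an entry of $W_{s,t}$ only when it is needed, and store it. Define two lists, omitting any parts whose indices are out of range:

- $\mathcal R_{s,t}$ consists of $R_{s+1,t'}$ for $t'\ge t$, of $R_{s,t'}$ for $t'>t$, and of $[k]$ if $s=s^*$.
- $\mathcal J_{s,t}$ consists of $J_{s',t+1}$ for $s'\ge s$, and of $[M]$ if $t=t^*$.

Entry $(r,c)$ of $W_{s,t}$ needs only $W_{s-1,t}[R_{s,t},c]$ and $W_{s,t-1}[(R_{s,t},r),J_{s,t}]$. By downward induction, $W_{s,t}$ is needed only on $\mathcal R_{s,t}\times\mathcal J_{s,t}$. These lists have lengths $\tilde O(2^s)$ and $\tilde O(b_{\max(t,1)})$.

For $s,t\ge1$, the set of entries on which the predictor for $W_{s,t}$ abstains depends only on $V$ and on lists with indices $s'\le s$ and $t'\le t$. It is therefore independent of $\mathcal R_{s,t}$ and $\mathcal J_{s,t}$. The expected number of probes at $(s,t)$ is at most

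$$|\mathcal R_{s,t}|\,|\mathcal J_{s,t}|\cdot\frac{2U}{\kappa2^{s-1}b_t}=\tilde O(U).$$

Each $W_{0,t}$ costs $\tilde O(M)$ probes, and each $W_{s,0}$ costs $\tilde O(kb_1)$. Summing over the $\tilde O(1)$ pairs $(s,t)$ proves the theorem. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

**Correctness.** Fix a round and an atom $i$. By Hoeffding's inequality, $\operatorname{avg}_{J_0}q_jv_{ij}$ is within $\epsilon/2$ of $\mu_i$, except with probability $2e^{-\Lambda}$. Telescoping gives

$$\operatorname*{avg}_{j\in J_0}q_jv_{ij}-\hat\mu_i=\sum_{\ell<L}\xi_\ell,\qquad\xi_\ell=\frac1{M_\ell}\sum_{\text{pairs }(j,j')}\pm(z_j-z_{j'}),$$

where $z_j=q_j(v_{ij}-W^\ell_{ij})$ and the signs are the independent choices of the halving step.

Let $e_\ell$ be the number of wrong entries in row $i$ of $W^\ell$. Then $\sum(z_j-z_{j'})^2\le2e_\ell$. Conditionally on the past, Hoeffding's inequality gives $|\xi_\ell|\le2\sqrt{\Lambda e_\ell}/M_\ell$, except with probability $2e^{-\Lambda}$.

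By Chernoff's bound, an atom with $e_\ell>p_\ell M_\ell=\rho^2M_\ell^2$ passes the audit with probability at most $e^{-\Lambda}$. Outside these events, an atom that passes all audits has $\sum|\xi_\ell|\le2G\sqrt\Lambda\,\rho=\epsilon/2$. A union bound over rounds, atoms, levels and the final averaging proves correctness.

Each round touches at most $M_0$ columns, which gives the bound $\tilde O(n/\epsilon^2)$. No choice of a probe to $V$ involves $\mathbf q$.

**Cost near the model.** Use Theorem 2 with corruption level $\min(1,20G\eta)$ and accuracy $\epsilon'=\rho/\mathrm{polylog}(n/(\epsilon\delta))$. Choose $\epsilon'\le\rho$ so that the bound on expected errors is at most $|\mathcal S|p_\ell M_\ell/(20G)$. The condition $M_\ell\le\epsilon'^{-2}$ holds because $p_\ell\le1$. If the procedure exceeds $20G$ times its bound on expected probes, stop it and guess arbitrarily.

By Lemma 1, each completion costs $\tilde O(\Phi(n,\epsilon,\eta))$. Since $p_\ell>\rho$ for $\ell<L$, the audits and step 3 cost $\tilde O(n/\epsilon)$. Reading the query costs $\tilde O(\epsilon^{-2})$.

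Given $\mathcal S$, each $J_\ell$ is a uniform sample. Markov's inequality gives three bounds at each level:

- The submatrix exceeds the allowed corruption with probability at most $1/(20G)$.
- Otherwise, the procedure is stopped with probability at most $1/(20G)$.
- Outside these two events, the expected fraction of atoms with $e_\ell>p_\ell M_\ell/4$ is at most $1/(5G)$.

Any other atom fails the audit with probability at most $e^{-\Lambda}$. So each round at least halves the expected size of $\mathcal S$, and the final averaging is needed with probability at most $\delta$. This proves Theorem 3. ∎

For Corollary 1, use successive elimination. In phase $h=1,2,\dots$, estimate the surviving atoms with accuracy $2^{-h}$ and failure parameter $\delta/(4h^2)$. Discard those more than $2\cdot2^{-h}$ below the leader, and stop when one remains.

With probability at least $1-\delta$, all guarantees of Theorem 3 hold in all phases. Then the best atom always survives, and every survivor of phase $h$ has gap at most $4\cdot2^{-h}$. If $k\ge2$ atoms enter phase $h$, then $\Delta_k\le8\cdot2^{-h}$. By Lemma 1, that phase costs $\tilde O(\Phi(k,\Delta_k,\eta))$. There are $O(\log(2/\Delta_2))$ phases. ∎

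### A.4 Proof of Theorem 4

Fix $a\le n$ and $b\le\epsilon^{-2}$. We first turn the search algorithm into estimators for single atoms.

**Lemma 4.** *For $i=2,\dots,a$ there is a procedure $\mathsf E_i$ that is given $\mathbf q$ and all rows other than $i$, probes row $i$, and outputs $\hat\mu_i$. For every $a\times b$ member of $\mathcal C$ and every $\mathbf q$, we have $\mathbb E(\hat\mu_i-\mu_i)^2\le85\epsilon^2$. The expected probe counts of these procedures sum to $\tilde O(T+n)$.*

*Proof.* Let $h^*=\lfloor\log_2(1/\epsilon)\rfloor$. For $h\in[h^*]$, let $y_h(z)$ be the multiple of $2^{-h}$ in $(z+2^{-h},\,z+2^{1-h}]$.

In the *reference experiment*, run the algorithm with $\beta_1=-\mu_1$ and $\beta_l=-y_{h_l}(\mu_l)$ for $l\ge2$, where the $h_l$ are independent and uniform in $[h^*]$. Row 1 has score $0$, and all other rows have scores below $-\epsilon$. Let $m_i(\mathbf q)$ be the expected number of probes to row $i$. Then $\sum_im_i(\mathbf q)\le T$.

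The test $(y,m)$ runs this experiment with $\beta_i$ replaced by $-y$, and aborts if more than $m$ probes to row $i$ are requested. The other offsets can be computed from the given rows. The test makes $O(\log(1/\epsilon))$ independent runs, and *passes* if most of them finish with an answer other than $i$. There are two cases of interest.

- If $y<\mu_i-\epsilon$, then $i$ is the only valid answer. Each run counts towards passing with probability at most $1/3$.
- If $y=y_h(\mu_i)$, then $i$ is not a valid answer, and the run is the reference experiment conditioned on $h_i=h$. If also $m\ge20h^*m_i(\mathbf q)$, each run counts with probability at least $2/3-1/20$, by Markov's inequality.

We will make $O(\log^2(1/\epsilon))$ tests. So we can ensure that, with probability at least $1-\epsilon^2$, all tests of the first kind fail and all tests of the second kind pass. Assume this event.

A *search* with budget $m$ starts at $y=1$. For $h=1,\dots,h^*$, it tests $y-2^{-h}$ and $y-2^{1-h}$, and replaces $y$ by the smallest value that passes, if any. Its result is always at least $\mu_i-\epsilon$.

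If $m\ge20h^*m_i(\mathbf q)$, then $y\le\mu_i+2^{1-h}$ after step $h$. Indeed, by induction $y\le\mu_i+2^{2-h}$ before that step, so $y-y_h(\mu_i)$ is a multiple of $2^{-h}$ smaller than $3\cdot2^{-h}$. Hence either $y\le y_h(\mu_i)$ already, or $y_h(\mu_i)$ is tested and passes. The result is then at most $\mu_i+4\epsilon$.

For the powers of two $m<b$ in increasing order, $\mathsf E_i$ runs searches for $\mathbf q$ and $-\mathbf q$, with results $y^+$ and $y^-$. It returns $y^+$ as soon as $y^++y^-\le8\epsilon$, in which case $|y^+-\mu_i|\le9\epsilon$. If this never happens, it reads the row and returns $\mu_i$. It stops no later than the first $m\ge20h^*\max(m_i(\mathbf q),m_i(-\mathbf q))$, and so makes $\tilde O(1+m_i(\mathbf q)+m_i(-\mathbf q))$ probes.

The output always lies in $[-1,1]$. The exceptional event therefore adds at most $4\epsilon^2$ to the mean squared error, and at most $\epsilon^2b\le1$ to the expected number of probes. ∎

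**A Gaussian query.** Let $V$ have any prior $\pi$ on the $a\times b$ members of $\mathcal C$. Fix $i\ge2$, and let $\mathbf x$ be row $i$. Draw an independent $\mathbf g\sim N(0,\mathrm{Id}_b)$, and let $r_0=\sqrt{2\ln(2b^2)}$.

If $\|\mathbf g\|_\infty\le r_0$, run $\mathsf E_i$ with $\mathbf q=\mathbf g/r_0$. Otherwise, which has probability at most $1/b$, read the whole row. This estimates $\mathbf g^T\mathbf x$ with mean squared error at most $\tau=85r_0^2\epsilon^2b^2$.

Let $P_i$ be the set of probed positions. Let $F$ consist of the other rows, the set $P_i$, and the values of $\mathbf x$ on $P_i$. Once $\mathbf g$, the coins and the other rows are fixed, the procedure is a decision tree. Reaching a leaf is then the same event as agreeing with the values read on the way to it. Consequently, given $F$, $\mathbf g$ and the coins, the law of $\mathbf x$ is $\pi$ conditioned on the entries recorded in $F$.

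Call this law $\pi_F$, and its covariance matrix $\Sigma_F$. No estimator has smaller mean squared error than the conditional mean, so

$$\mathbb E\,\mathbf g^T\Sigma_F\,\mathbf g\le\tau. \tag{3}$$

**The probes reveal little about the query.** Since $\mathbf g$ is independent of $V$,

$$\mathrm I(\mathbf g;F)\le\mathrm I(\mathbf g;P_i\mid V)\le\mathrm H(P_i)\le D_i:=(\mathbb E|P_i|+1)\ln(b+1).$$

The last step encodes $P_i$ as a list followed by a stop symbol. By Lemma 4, $\sum_iD_i\le D$ for some $D=\tilde O(T+n)$ that does not depend on $\pi$.

Put $\theta=a\tau/D$ and

$$f(\mathbf g,F)=\tfrac12\ln\det(\mathrm{Id}+\Sigma_F/\theta)-\mathbf g^T\Sigma_F\,\mathbf g/(2\theta).$$

If $\mathbf g$ and $F$ were independent, the Gaussian integral would give $\mathbb Ee^f=1$. The Donsker–Varadhan inequality therefore gives $\mathbb Ef\le\mathrm I(\mathbf g;F)$ under the true joint law. With (3),

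$$\mathbb E\ln\det(\mathrm{Id}+\Sigma_F/\theta)\le\tau/\theta+2D_i. \tag{4}$$

Let $\sigma_{ij}^2$ be the mean under $\pi_F$ of $\operatorname{Var}_{\pi_F}(x_j\mid x_1,\dots,x_{j-1})$. This is a function of $F$. The determinant in (4) is the product of its elimination pivots. The $j$th pivot is the minimum of $\mathbf w^T(\mathrm{Id}+\Sigma_F/\theta)\mathbf w$ over vectors supported on $[j]$ with $w_j=1$, so it is at least $1+\sigma_{ij}^2/\theta$. Using $\min(1,z)\le2\ln(1+z)$ and summing (4) over the rows,

$$\sum_{i\ge2}\sum_j\mathbb E\min(1,\sigma_{ij}^2/\theta)\le6D. \tag{5}$$

**The rule.** Suppose that entry $(i,j)$ is hidden. If $i=1$, abstain. Otherwise simulate the procedure above, and abstain if it requests the hidden entry or if $\sigma_{ij}^2>\theta$. In the remaining case, guess the symbol nearest to $\mathbb E_{\pi_F}[x_j\mid x_1,\dots,x_{j-1}]$. Given $F$, this guess is wrong with probability at most $4\sigma_{ij}^2/\zeta^2$.

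By (5), the rule makes in expectation at most $b+8D$ abstentions and at most $24a\tau/\zeta^2$ mistakes. By minimax, some rule achieves twice these bounds on every $a\times b$ member of $\mathcal C$. Hence $U(n,K\epsilon)=\tilde O(T+n+\epsilon^{-2})$ for some $K=O(\sqrt{\log(1/\epsilon)})$. Lemma 1 finishes the proof. ∎

### A.5 Proof of Theorem 1

For the upper bound, run Algorithm 1 with accuracy $\epsilon/2$ and $\delta=\epsilon$, and return an atom maximizing $\hat\mu_i+\beta_i$. By Theorem 3 and Lemma 1, the expected cost is $\tilde O(\Phi)+\epsilon\cdot\tilde O(n/\epsilon^2)=\tilde O(\Phi)$.

For the lower bound, Theorem 4 gives $U=\tilde O(Q+n+\epsilon^{-2})$. It remains to prove $Q=\Omega(\epsilon^{-2})$ and $Q=\Omega(n(\eta+\epsilon)/\epsilon^2)$. Both follow from the change-of-measure argument of [4], with zero offsets and $d\to\infty$. Some column of a member of $\mathcal C$ contains two symbols $z>z'$. Put $\gamma=2\epsilon/(z-z')\le1/10$.

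First take the matrix with two constant rows $z$ and $z'$, which lies in $\mathcal C$. Let the entries of $\mathbf q$ be independent signs, either all with mean $\gamma$ or all with mean $-\gamma$. Then $\mu_1-\mu_2\to\pm2\epsilon$, so the answer identifies the case with probability $2/3-o(1)$. Each probe contributes relative entropy $O(\epsilon^2)$, so $\Omega(\epsilon^{-2})$ expected probes are needed.

Next take $\mathbf q=\mathbf 1$ and the constant $n\times d$ matrix with entries $z'$. Under the null law, change each entry to $z$ independently with probability $\eta/2$. Under alternative $i$, use probability $\eta/2+\gamma$ in row $i$. The algorithm returns $i$ with probability at least $2/3-o(1)$ under alternative $i$. For all but one $i$, it does so with probability at most $1/2$ under the null law.

Only probes to row $i$ contribute to the relative entropy of the null law with respect to alternative $i$. Each contributes $O(\epsilon^2/(\eta+\epsilon))$. So under the null law, $n-1$ rows each receive $\Omega((\eta+\epsilon)/\epsilon^2)$ expected probes. The null matrix is $\eta$-close to $\mathcal C$ except with probability exponentially small in $d$, and no run costs more than $(n+1)d$. The bound therefore transfers to $Q$. ∎

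### A.6 Proof of Theorem 5

**Lemma 5.** *Let $D,E\ge1$. Suppose that every $a\times b$ member of $\mathcal C$ has a label from a set of size at most $e^E$, with the following property. In row-major order, the label and the earlier entries either determine the next entry or mark it as free, and at most $D$ entries are marked. Then some rule makes at most $4D$ abstentions and $36E$ mistakes in expectation on each such matrix.*

*Proof.* For any prior, the label $Z$ satisfies $\sum_e\mathrm I(V_e;Z\mid V_{<e})\le E$, where $e$ runs over the entries. Apply Lemma 2 to each entry with $\tilde Y=Y$, $\nu=\gamma=0$ and $\kappa=1/2$. This gives $2D$ abstentions and $18E$ mistakes in total. Now apply minimax. ∎

By Lemma 1, it suffices in each upper bound below to allow $\tilde O(a\epsilon^2b^2)$ mistakes. We may assume $b\le\epsilon^{-2}$.

**Part (a).** If $r(a+b)\le a\epsilon^2b^2$, use the matrix itself as the label. Otherwise $ab\le2r/\epsilon^2+\sqrt{2r}\,n/\epsilon$, and we abstain everywhere.

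**Part (b).** No $r$ columns of a member carry all $2^r$ row patterns, since otherwise the omitted matrix would lie in $\mathcal C$. By the Sauer–Shelah lemma, any $m$ columns carry $O(m^r)$ patterns. Under this condition, the theorem of Chazelle and Welzl [18] orders the $a$ rows so that every column changes value $O(a^{1-1/r})$ times.

The ordering, the first row and the positions of the changes form a label with $E=\tilde O(a+ba^{1-1/r})$ and no free entries. Use it if $a+ba^{1-1/r}\le a\epsilon^2b^2$. Otherwise $ab\le\sqrt2\,n/\epsilon+2n^{1-1/r}/\epsilon^2$, and we abstain everywhere.

**Part (c), upper bound.** We adapt the counting method of Kleitman and Winston [19]. Let $p=\epsilon^2b$. If $p^3ab<1$, $pa<1$ or $pb<1$, then $ab$ is at most $n^{3/4}\epsilon^{-3/2}$, $\epsilon^{-2}$ or $n/\epsilon$ respectively, and we abstain everywhere. Assume that none of these holds.

The matrix arises by repeating rows and columns of a matrix with no $2\times2$ block of ones. The label records the repetitions, at cost $\tilde O(a+b)=\tilde O(pab)$. It remains to describe the underlying matrix, with its rows in order of first occurrence.

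At a given row, call a column *heavy* if it has at least $pa$ ones in earlier rows. The label lists every one that lies in a column that is not yet heavy. There are at most $2pab$ of these.

Join two heavy columns if some earlier row has ones in both. The ones of the current row form an independent set in this graph. Let $N$ be a set of at least $2/p$ heavy columns. Different rows create different edges, so by convexity $N$ spans at least

$$a\binom{p|N|}{2}\ge\frac{ap^2|N|^2}{4}$$

edges. Thus some column has at least $ap^2|N|/2$ neighbors in $N$.

Start with $N$ equal to the set of heavy columns. While $|N|\ge2/p$, remove the first column of maximum degree within $N$. If the current row has a one there, list it in the label and remove its neighbors too. When the process ends, mark the remaining columns as free.

The label and the earlier rows determine this process and all unmarked entries of the row. Each listed one multiplies $|N|$ by at most $1-ap^2/2$. So at most $1+2\ln b/(ap^2)$ ones are listed per row, and $\tilde O(a+p^{-2})=\tilde O(pab)$ in total.

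Lemma 5 now applies with $E=\tilde O(pab)=\tilde O(a\epsilon^2b^2)$ and $D=2a/p$. Since $pb\ge1$ implies $p\ge\epsilon$, we have $D\le2n/\epsilon$.

**Part (c), lower bound.** Let $a=n$ and $b=\lfloor\epsilon^{-3/2}n^{-1/4}/6\rfloor$. If $b=0$, then $n^{3/4}\epsilon^{-3/2}=O(n)$, and Theorem 1 already gives the bound. Otherwise let $w=(2ab)^{-1/3}$. Draw an $a\times b$ binary matrix with no $2\times2$ block of ones, with probability proportional to $w^{\text{number of ones}}$.

Any three given entries are all ones with probability at most $w^3$, because setting them to zero is an injection that divides the weight by $w^3$. Call an entry *blocked* if a one there would complete a $2\times2$ block. Each entry is blocked with probability at most $abw^3=1/2$.

Given all other entries, an unblocked entry is a one with probability $w/(1+w)$. Any guess of it is therefore wrong with probability at least $w/2$. A rule with fewer than $ab/4$ expected abstentions thus makes at least $wab/8$ expected mistakes. This exceeds $a\epsilon^2b^2$, because $1024\,\epsilon^6ab^4<1$.

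Hence $U(n,\epsilon)\ge ab/4=\Omega(n^{3/4}\epsilon^{-3/2})$. Theorem 1 converts the bounds on $U$ in all three parts into the stated bounds on $Q$. ∎
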